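\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{\LARGE \bf
A Single Recursion for Nested Distributed Gradient Methods with Quantized Communication
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Berahas, Iakovidou and Wei that the NEAR-DGD method with adaptive quantization converges $R$-Linearly to the exact solution. We track one number, the mean distance of the agents to their own limits. By the triangle inequality it satisfies a scalar recursion, whose coefficient is obtained by running consensus on the local strong convexity constants. No estimate of the disagreement between agents, or of the error in the average gradient, is needed. We recover both the rate and the constant of the original theorem, for the full range of steplengths.
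\end{abstract}

\section{INTRODUCTION}

Consider $n$ agents, joined by an undirected connected network, that cooperate to find the solution $x^\star$ of
\begin{align} \label{eq:prob}
\min_{x\in\mathbb{R}^p}\quad \sum_{i=1}^n f_i(x),
\end{align}
where the {\it local objective function} $f_i$ is private to agent $i$. Each agent keeps a copy $x_i\in\mathbb{R}^p$ of the variable. With the copies stacked in $\mathbf{x}\in\mathbb{R}^{np}$, problem \eqref{eq:prob} becomes the {\it consensus optimization problem}
\begin{align*}
\min_{\mathbf{x}}\quad \mathbf{f}(\mathbf{x})=\sum_{i=1}^n f_i(x_i)
\qquad \text{s.t.}\quad \mathbf{Z}\mathbf{x}=\mathbf{x},
\end{align*}
where $\mathbf{Z}=\mathbf{W}\otimes I_p$. The {\it consensus matrix} $\mathbf{W}$ is symmetric and doubly stochastic, and is positive exactly on the diagonal and on the edges of the network. The second largest modulus $\beta$ of its eigenvalues is therefore less than one, and
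\begin{align} \label{eq:mix}
\left\|\mathbf{W}^t-\tfrac1n 1_n1_n^T\right\|\le\beta^t,\qquad t=0,1,\dots
\end{align}
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\beta^0=1$.

The NEAR-DGD method \cite{balCC} alternates one gradient step with several consensus steps. Berahas, Iakovidou and Wei \cite{biw} studied it with {\it quantized communication}. Their main result \cite[Theorem IV.8]{biw} is that the method converges $R$-Linearly when iteration $k$ uses $k$ consensus steps and the quantization error decays geometrically. The rate and the constant are explicit, and the rate depends on the {\it average} of the local strong convexity constants $\mu_i$.

Three types of analysis are closely related to ours:
\begin{enumerate}
\item \textbf{inexact gradient} \cite{yuan,balCC,biw,bbw,snear}: proofs that bound the iterates or gradients, then the deviation of the agents from their mean, then the error in the average gradient, and finally treat the mean as an inexact gradient method for \eqref{eq:prob},
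\item \textbf{coupled errors} \cite{cky,rml}: proofs, for exact communication and under weaker convexity assumptions, that control the error of the mean and the deviation from it through a $2\times2$ system of inequalities,
\item \textbf{contraction} \cite{chensayed,lm}: proofs that show an iteration with a fixed consensus matrix to be a contraction, and then locate its fixed point.
\end{enumerate}
The basic estimate of the third type has the factor $1-\alpha\min_i\mu_i$, where $\alpha$ is the steplength. It quickly gives some linear rate for NEAR-DGD. It does not give the rate of \cite{biw}, since the average of the $\mu_i$ can exceed their minimum by any factor.

The contribution of this paper is a proof of the full theorem from one scalar recursion. We borrow from Chen and Sayed \cite[Eqs. (39)--(40)]{chensayed} the idea of propagating errors agent by agent. Where they pass to the worst local contraction factor, we let the consensus steps average these factors. The mixing estimate \eqref{eq:mix} is then never applied to the iterates. It is applied only to two fixed vectors: the local gradients at $x^\star$, and the list of the $\mu_i$.

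Sections \ref{sec:near} and \ref{sec:nearq} recall the method without and with quantization. Section \ref{sec:conv} contains the proof, and Section \ref{sec:final} compares it with the original one. We first fix the quantization model.

\subsection{Adaptive Quantization}

As in \cite{biw}, the only property required of the quantizer $\mathcal{Q}$ is that every vector $\mathbf{z}\in\mathbb{R}^{np}$ sent during iteration $k$ satisfies
\begin{align} \label{eq:quant}
\|\mathcal{Q}[\mathbf{z}]-\mathbf{z}\|\le\tilde\Delta_k .
\end{align}
Rounding each entry to a grid of spacing $\Delta_k$ gives $\tilde\Delta_k=\sqrt{np}\,\Delta_k$. With one more bit at every iteration, one can take $\tilde\Delta_k=\eta^k\tilde\Delta$ with $\eta=1/2$.

\section{The NEAR-DGD Method}
\label{sec:near}

Let $\mathcal{T}_i[x]=x-\alpha\nabla f_i(x)$ be the gradient step of agent $i$, and let $\mathcal{T}[\mathbf{x}]=\mathbf{x}-\alpha\nabla\mathbf{f}(\mathbf{x})$ be the stacked step. Given an arbitrary $\mathbf{y}_0\in\mathbb{R}^{np}$ and integers $t(k)\ge0$, the method of \cite{balCC} computes
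\begin{align*}
\mathbf{x}_k=\mathbf{Z}^{t(k)}\mathbf{y}_k,\qquad \mathbf{y}_{k+1}=\mathcal{T}[\mathbf{x}_k].
\end{align*}
We write $x_{i,k}$ and $y_{i,k}$ for the blocks held by agent $i$, and $\bar x_k=\frac1n\sum_i x_{i,k}$.

\section{The Quantized NEAR-DGD Method}
\label{sec:nearq}

In the NEAR-DGD+Q method of \cite{biw}, each of the $t(k)$ consensus steps $\mathbf{z}\mapsto\mathbf{Z}\mathbf{z}$ is replaced by $\mathbf{z}\mapsto\mathbf{Z}\mathcal{Q}[\mathbf{z}]$. Every such step adds an error of norm at most $\tilde\Delta_k$, which later steps do not enlarge because $\|\mathbf{Z}\|=1$. Hence
\begin{gather}
\mathbf{x}_k=\mathbf{Z}^{t(k)}\mathbf{y}_k+\mathbf{e}_k,\qquad \|\mathbf{e}_k\|\le t(k)\tilde\Delta_k, \label{eq:comm}\\
\mathbf{y}_{k+1}=\mathcal{T}[\mathbf{x}_k]. \label{eq:grad}
\end{gather}
The variant with increasing $t(k)$ and decreasing $\tilde\Delta_k$ is called NEAR-DGD$^+$+Q.

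\section{Convergence Analysis}
\label{sec:conv}

In this section, we derive the recursion for an arbitrary schedule, solve it for $t(k)=k$, and translate the result into the constants of \cite{biw}. The assumptions are those of \cite{biw}.

\begin{assum} \label{as:lip}
For every $i$, the gradient $\nabla f_i$ is Lipschitz continuous with constant $L_i$.
\end{assum}
\begin{assum} \label{as:sc}
For every $i$, the function $f_i$ is strongly convex with constant $\mu_i>0$.
\end{assum}

Let $\mu=\min_i\mu_i$, $L=\max_iL_i$, and
\begin{align*}
\bar\mu=\frac1n\sum_{i=1}^n\mu_i,\quad
\bar L=\frac1n\sum_{i=1}^nL_i,\quad
c_2=\frac{2\bar\mu\bar L}{\bar\mu+\bar L}.
\end{align*}
The two averages are denoted $\mu_{\bar f}$ and $L_{\bar f}$ in \cite{biw}. The steplength condition imposed there, $\alpha\le\min\{1/L,\,2/(\bar\mu+\bar L)\}$, is the same as $\alpha\le1/L$.

We use one textbook fact \cite[Theorem 2.1.5]{nesterov}: if $\phi$ is continuously differentiable and $0\le\langle\nabla\phi(x)-\nabla\phi(z),x-z\rangle\le M\|x-z\|^2$ for all $x,z$, then
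\begin{align} \label{eq:coco}
\|\nabla\phi(x)-\nabla\phi(z)\|^2\le M\langle\nabla\phi(x)-\nabla\phi(z),x-z\rangle .
\end{align}
For $0<\alpha\le1/L$, this applies to $\phi=\frac12\|\cdot\|^2-\alpha f_i$ with $M=1-\alpha\mu_i$, and gives the usual contraction
\begin{align} \label{eq:contr}
\|\mathcal{T}_i[x]-\mathcal{T}_i[z]\|\le(1-\alpha\mu_i)\|x-z\| .
\end{align}

Let $\mathbf{x}^\star=1_n\otimes x^\star$ and $\mathbf{g}^\star=\nabla\mathbf{f}(\mathbf{x}^\star)$. Optimality of $x^\star$ means that the blocks of $\mathbf{g}^\star$ sum to zero. The natural limit of $\mathbf{y}_k$ is $\mathbf{y}^\star=\mathcal{T}[\mathbf{x}^\star]=\mathbf{x}^\star-\alpha\mathbf{g}^\star$, whose blocks $y_i^\star$ in general differ from one another. We define
\begin{align*}
E_k=\frac1n\sum_{i=1}^n\|y_{i,k}-y_i^\star\|,\qquad
m_t=\min_j\,[\mathbf{W}^t\boldsymbol{\mu}]_j,
\end{align*}
where $\boldsymbol{\mu}=(\mu_1,\dots,\mu_n)^T$. Thus $m_t$ is the smallest strong convexity constant left after $t$ consensus steps on these constants. It satisfies
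\begin{align} \label{eq:m}
m_t\ge\mu,\qquad m_t\ge\bar\mu-\sqrt n\,(L-\mu)\beta^t .
\end{align}
The first bound holds because $\mathbf{W}^t$ is stochastic. The second is \eqref{eq:mix} applied to $\boldsymbol{\mu}-\mu1_n$, whose entries lie in $[0,L-\mu]$.

\begin{lem} \label{lem:rec}
\textbf{(Error recursion)} Under Assumptions \ref{as:lip}-\ref{as:sc} and for $0<\alpha\le1/L$, the iterates \eqref{eq:comm}-\eqref{eq:grad} satisfy
\begin{gather}
E_{k+1}\le(1-\alpha m_{t(k)})E_k+\varepsilon_k, \label{eq:rec}\\
\frac1n\sum_{i=1}^n\|x_{i,k}-x^\star\|\le E_k+\varepsilon_k \label{eq:out}
\end{gather}
for all $k\ge0$, where $\varepsilon_k=\big(\alpha\beta^{t(k)}\|\mathbf{g}^\star\|+t(k)\tilde\Delta_k\big)/\sqrt n$.
\end{lem}

\begin{proof}
Write $t=t(k)$. Since $\mathbf{Z}\mathbf{x}^\star=\mathbf{x}^\star$, \eqref{eq:comm} reads
\begin{align*}
\mathbf{x}_k-\mathbf{x}^\star=\mathbf{Z}^t(\mathbf{y}_k-\mathbf{y}^\star)+\mathbf{r},
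\qquad \mathbf{r}=\mathbf{e}_k-\alpha\mathbf{Z}^t\mathbf{g}^\star .
\end{align*}
The blocks of $\mathbf{g}^\star$ sum to zero, so $\|\mathbf{Z}^t\mathbf{g}^\star\|\le\beta^t\|\mathbf{g}^\star\|$ by \eqref{eq:mix}, and $\frac1n\sum_i\|r_i\|\le\|\mathbf{r}\|/\sqrt n\le\varepsilon_k$. The triangle inequality in block $i$ gives
\begin{align*}
\|x_{i,k}-x^\star\|\le\sum_{j=1}^n[\mathbf{W}^t]_{ij}\|y_{j,k}-y_j^\star\|+\|r_i\| .
\end{align*}
Averaging over $i$ proves \eqref{eq:out}. To prove \eqref{eq:rec}, multiply by $1-\alpha\mu_i\in[0,1]$ before averaging. The left side is then at least $E_{k+1}$ by \eqref{eq:contr}, and on the right
\begin{equation*}
\sum_{i=1}^n(1-\alpha\mu_i)[\mathbf{W}^t]_{ij}=1-\alpha[\mathbf{W}^t\boldsymbol{\mu}]_j\le1-\alpha m_t . \qedhere
\end{equation*}
\end{proof}

Lemma \ref{lem:rec} covers every schedule, because its coefficient is at most $1-\alpha\mu$. For fixed $t$ and $\tilde\Delta$, it gives linear convergence to a neighborhood, $E_k\le(1-\alpha m_t)^kE_0+\varepsilon_0/(\alpha m_t)$. If $t(k)\to\infty$ and $t(k)\tilde\Delta_k\to0$, then $\varepsilon_k\to0$, so every $x_{i,k}$ tends to $x^\star$. In that case the coefficient tends to $1-\alpha\bar\mu$, which explains why the average constant determines the rate. We now make this quantitative.

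\begin{thm} \label{thm:main}
\textbf{(R-Linear convergence)} Let Assumptions \ref{as:lip}-\ref{as:sc} hold, with $0<\alpha\le1/L$, $t(k)=k$ and $\tilde\Delta_k=\eta^k\tilde\Delta$, where $0<\eta<1$. Choose $\gamma\in(0,1)$ and $K$ such that $k\eta^k\le K\gamma^k$ for all $k\ge0$; every $\gamma\in(\eta,1)$ admits such a $K$. Then, for all $k\ge0$,
\begin{align*}
\|\bar x_k-x^\star\|\le\frac1n\sum_{i=1}^n\|x_{i,k}-x^\star\|\le(1+\kappa)^2B\rho^k,
\end{align*}
where $\kappa=L/\bar\mu$ and
\begin{gather*}
\rho=\max\left\{\beta,\gamma,1-\frac{\alpha c_2}{2}\right\},\\
B=\max\left\{\|\mathbf{y}_0-\mathbf{y}^\star\|,\ \frac{\|\mathbf{g}^\star\|}{\mu}+\frac{K\tilde\Delta}{\alpha\mu}\right\}.
\end{gather*}
\end{thm}

\begin{proof}
By the choice of $B$, we have $E_0\le B/\sqrt n$ and $\varepsilon_k\le\alpha\mu B\rho^k/\sqrt n$. With the first bound in \eqref{eq:m}, recursion \eqref{eq:rec} preserves $E_k\le B/\sqrt n$. With the second bound, it therefore gives
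\begin{align*}
E_{k+1}&\le(1-\alpha\bar\mu)E_k+\alpha(L-\mu)B\beta^k+\alpha\mu B\rho^k\\
&\le(1-\alpha\bar\mu)E_k+\alpha LB\rho^k .
\end{align*}
Since
\begin{align*}
\rho-(1-\alpha\bar\mu)\ge\alpha\bar\mu-\frac{\alpha c_2}{2}
=\frac{\alpha\bar\mu^2}{\bar\mu+\bar L}\ge\frac{\alpha L}{\kappa(1+\kappa)},
\end{align*}
induction yields $E_k\le\kappa(1+\kappa)B\rho^k$. The result follows from \eqref{eq:out} and $\varepsilon_k\le B\rho^k$.
\end{proof}

Theorem \ref{thm:main} has the rate $\rho$ of \cite{biw}, and it controls the local iterates as well as their mean. It remains to check that its constant is no larger than the original one. This is a comparison of problem data and does not involve the iteration.

\begin{cor} \label{cor:biw}
\textbf{(The bound of Berahas, Iakovidou and Wei)} In the setting of Theorem \ref{thm:main}, $\|\bar x_k-x^\star\|\le C\rho^k$ for all $k\ge0$, where
\begin{gather*}
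C=\max\left\{\|\bar x_0-x^\star\|,\ \frac{8(c_3+c_4K\tilde\Delta+c_5K\tilde\Delta)}{(\alpha c_2)^2}\right\},\\
c_3=\alpha DL,\quad c_4=\frac{2\alpha L}{\nu},\quad c_5=\frac{\alpha L(\sqrt n+1)+1}{\sqrt n},\\
D=\|\mathbf{y}_0-\mathbf{u}^\star\|+\frac{\nu+4}{\nu}\|\mathbf{u}^\star\|,\quad
\nu=2\alpha\min_i\frac{2\mu_iL_i}{\mu_i+L_i},
\end{gather*}
and $\mathbf{u}^\star$ stacks the minimizers of the functions $f_i$.
\end{cor}

\begin{proof}
We have $\nabla\mathbf{f}(\mathbf{u}^\star)=0$ and $\langle\mathbf{g}^\star,\mathbf{x}^\star\rangle=0$, so \eqref{eq:coco} for $\mathbf{f}$ gives
\begin{align*}
\|\mathbf{g}^\star\|^2\le L\langle\mathbf{g}^\star,\mathbf{x}^\star-\mathbf{u}^\star\rangle\le L\|\mathbf{g}^\star\|\|\mathbf{u}^\star\| .
\end{align*}
Using \eqref{eq:contr} with $\mathcal{T}[\mathbf{u}^\star]=\mathbf{u}^\star$, then strong convexity, and then $L/\mu\le1/(\alpha\mu)\le4/\nu$, we obtain
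\begin{align*}
\|\mathbf{y}^\star-\mathbf{u}^\star\|\le\|\mathbf{x}^\star-\mathbf{u}^\star\|\le\frac{\|\mathbf{g}^\star\|}{\mu}\le\frac4\nu\|\mathbf{u}^\star\| .
\end{align*}
Hence $B\le D+4K\tilde\Delta/\nu$. As $2L/c_2=L/\bar L+L/\bar\mu\ge1+\kappa$ and $\alpha L\le1$, the terms with $c_3$ and $c_4$ alone give
\begin{equation*}
C\ge\frac{1}{\alpha L}\Big(\frac{2L}{c_2}\Big)^2\Big(2D+\frac{4K\tilde\Delta}{\nu}\Big)\ge(1+\kappa)^2B . \qedhere
\end{equation*}
\end{proof}

Corollary \ref{cor:biw} with $K=1$ is exactly \cite[Theorem IV.8]{biw}, where $\gamma$ is a number in $(0,1)$ with $k\eta^k\le\gamma^k$ for all $k$. Since $\max_{k\ge1}k^{1/k}=3^{1/3}$, such a number exists if and only if $\eta<3^{-1/3}\approx0.693$, a range that includes $\eta=1/2$.

The factor $K$ makes the statement valid for every $\eta\in(0,1)$, and under \eqref{eq:quant} some dependence of $C$ on $\eta$ is necessary. Indeed, take $p=1$, $f_i(x)=x^2/2$, $\alpha=1$ and $\mathbf{y}_0=0$, and let $\mathcal{Q}$ send each entry to the next strictly larger multiple of $\tilde\Delta_k/\sqrt n$. Then $x^\star=0$, every $\mathbf{y}_k$ is zero, and $\bar x_k=k\eta^k\tilde\Delta/\sqrt n$. Thus $\sup_k|\bar x_k|\to\infty$ as $\eta\to1$.

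\section{Final Remarks}
\label{sec:final}

The proof in \cite{biw} passes through a bound on the iterates, a bound on their deviation from the mean, a bound on the error in the average gradient, and an inexact gradient recursion for the average function \cite[Lemmas IV.3--IV.4, Theorems IV.5 and IV.7]{biw}. In this paper, Lemma \ref{lem:rec} replaces that whole chain by the triangle inequality and an exchange of two sums. The only remaining boundedness statement, $E_k\le B/\sqrt n$, comes from the same recursion and is needed only for the explicit constant. The rate alone follows at once from \eqref{eq:rec}, because $\varepsilon_k=O(\rho^k)$ and the coefficient tends to $1-\alpha\bar\mu<\rho$. Like the theorem of \cite{biw}, the argument measures curvature by the average of the $\mu_i$; for problems in which only the sum of the $f_i$ is strongly convex, see \cite{cky,rml}.

\end{document}
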